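\documentclass[final,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\score}{\operatorname{sc}}

\begin{document}

\begin{frontmatter}

\title{Classification of one-sided mixing Markov sources under asymptotically mean stationary codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two one-sided sources are called AMS isomorphic if a lossless deterministic channel, with an asymptotically mean stationary (AMS) input/output process, turns the first into a source having the same null sets as the second. This paper classifies stationary mixing finite-state Markov sources up to AMS isomorphism. A complete set of invariants consists of the entropy rate, the varentropy rate and the commensurability class of a closed subgroup of $\Z\times\R$. For non-lattice sources, the two rates suffice. The same rates, together with the subgroup itself, classify the two-sided extensions up to measure-preserving isomorphisms that preserve the one-sided tail relation. The isomorphisms are obtained from a multiscale matching of words of nearly equal probability.
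\end{abstract}

\end{frontmatter}

\section{Introduction}\label{SecIntro}

A lossless coder is a deterministic channel whose input can be recovered from its output. Coding theorems need time averages of the joint input/output process to converge. Almost sure convergence for every bounded measurable function is equivalent to this process being asymptotically mean stationary (AMS). A basic question about AMS channels is therefore which sources they can turn into one another without loss.

For two-sided mixing Markov sources, equal entropy is enough, by Ornstein's theory, and the code can even be stationary. For one-sided sources, stationary codes are too rigid: two memoryless sources are isomorphic only if their probability vectors agree up to a permutation. One-sided AMS channels, studied by Simon \cite{Simon}, are a much larger class which allows delays, block structures and transients.

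The present paper answers the question for this class and for all stationary mixing Markov sources on finite alphabets. One such source can be recoded without loss, by an AMS code, into a source whose stationary mean is another, if and only if three conditions hold. The entropy rates are equal. The varentropy rates, that is, the asymptotic variances of the self-information, are equal. The closed groups generated by the lengths and self-informations of cycles are commensurable. The last condition is automatic when both sources are non-lattice. When the conditions hold, the output can be given exactly the null sets of the target.

Thus one-sided coding preserves the mean and the variance of the information and, in the non-lattice case, nothing else. The main step is a refinement of the isomorphism theorem for Markov shifts: when the two rates and the two groups are equal, there is an isomorphism of the two-sided shifts under which two sequences eventually agree if and only if their images do. The codes are measurable, and no claim is made about finite coding windows.

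Section \ref{SecRelated} discusses earlier work. Section \ref{SecSources} fixes the definitions and Section \ref{SecClass} states the two classification theorems. Section \ref{SecJoinings} translates both problems into questions about joinings, and Section \ref{SecNecessity} proves that the conditions are necessary. Sections \ref{SecClusters} and \ref{SecBlock} contain the finite constructions, from which Section \ref{SecSufficiency} derives sufficiency. Section \ref{SecMemoryless} treats examples, and shows that the output distribution cannot in general be made equal to the target.

\section{Related works}\label{SecRelated}

The theory of AMS sources was developed in \cite{GK} and that of two-sided AMS channels in \cite{FGK}. The one-sided theory is the subject of \cite{Simon}, which emphasizes dominance and tail $\sigma$-fields. That paper supplies the setting used here. The proofs below do not depend on its results.

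Entropy classifies two-sided mixing Markov shifts \cite{Ornstein,FO}, even under finitary codes \cite{KS}. One-sided Markov shifts were classified up to stationary isomorphism in \cite{AMT}; see also \cite{HR}. In \cite{delJunco}, isomorphisms between Bernoulli shifts of equal entropy are made unilateral in one direction, with no such condition on the inverse.

The invariants which appear below are classical. Fellgett and Parry \cite{FP} and Parry \cite{Parry} showed that suitably restricted isomorphisms make the information functions cohomologous. A variance and a group invariant are extracted from this equation; see \cite{PT}. Section \ref{SecNecessity} follows their method. Finer invariants are known for finitary isomorphisms with finite expected code lengths \cite{Krieger,PS,Schmidt84}. For memoryless sources they force the probability vectors to agree up to a permutation, and a partial converse for Markov shifts is given in \cite{MT}. Schmidt \cite{Schmidt86} studied invariants of isomorphisms which preserve both the forward and the backward tail relation. Only the forward relation is preserved here. The new part of the present paper is the completeness of the invariants. When the varentropy is zero, the sources are measures of maximal entropy, and this part is essentially due to Adler and Marcus \cite{AM}.

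Harvey and Peres \cite{HP} proved that varentropy is preserved by entropy-preserving finitary codes whose coding length has a finite moment of order $1/2$. For special pairs of equal varentropy they built finitary isomorphisms by repeatedly matching leftover words of equal probability. Section \ref{SecMemoryless} shows that one of their pairs admits no tail-preserving isomorphism. Recently, Nicoara and Popa \cite{NP} proved that entropy alone classifies Bernoulli shifts equipped with a smaller relation, that of finite changes which preserve probability.

Several familiar ideas enter the construction. Grouping equiprobable words goes back to Elias \cite{Elias}, and is also used in \cite{NP}. Coupling two random walks scale by scale is in the spirit of \cite{KMT}. Synchronization by a rare word and successive improvement of approximate codes are standard in isomorphism theory \cite{Ornstein,KS}.

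\section{Sources and Codes}\label{SecSources}

Alphabets are finite, $\N=\{0,1,\dots\}$, and $T$ denotes the shift on every sequence space. A source is a Borel probability on $A^\N$. The sequence $x_nx_{n+1}\dots$ is written $x_{\ge n}$, and $x_{\le n}$ has the analogous meaning. A stationary source $\mu$ has a unique stationary extension $\hat\mu$ to $A^\Z$.

\subsection{AMS codes}

A probability $\rho$ is AMS if $\overline\rho(F)=\lim_n\frac1n\sum_{i<n}\rho(T^{-i}F)$ exists for every Borel set $F$. The limit $\overline\rho$ is a stationary probability, the stationary mean. It agrees with $\rho$ on invariant events, that is, events with $T^{-1}F=F$. The following criterion is standard \cite{GK}.

\begin{lemma}\label{LemAMS}
If $\rho^*$ is a stationary probability and every invariant $\rho^*$-null event is $\rho$-null, then $\rho$ is AMS. In particular, a probability dominated by an AMS probability is AMS.
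\end{lemma}
\begin{proof}
The set where the ergodic averages of $1_F$ diverge is invariant and $\rho^*$-null. So the averages converge $\rho$-a.e., and their integrals converge.
\end{proof}

\begin{definition}
A code is a Borel map $f:A^\N\to B^\N$, regarded as the channel $x\mapsto\delta_{f(x)}$. Its hookup with $\mu$ is the law of $(x,f(x))$ under $\mu$. With respect to $\mu$, the code is AMS if the hookup is AMS, and lossless if $f$ is injective on a Borel set of full measure. An AMS isomorphism from $\mu$ to $\eta$ is a lossless AMS code such that $\mu f^{-1}$ and $\eta$ have the same null sets.
\end{definition}

By Lemma \ref{LemAMS}, the inverse of an AMS isomorphism is an AMS isomorphism.

\begin{definition}
Write $x\sim x'$ if $x_{\ge n}=x'_{\ge n}$ for some $n$. A measure-preserving isomorphism $\Phi:(A^\Z,\hat\mu)\to(B^\Z,\hat\eta)$ with $\Phi T=T\Phi$ is tail-preserving if
$$x\sim x'\iff\Phi x\sim\Phi x'$$
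for all $x,x'$ in a set of full measure.
\end{definition}

\subsection{Markov sources}

A \emph{mixing Markov source} is the law $\mu$ of a stationary, irreducible and aperiodic Markov chain $(X_n)$ on a finite alphabet. Let $P$ be its matrix and $\pi$ its stationary vector. Its entropy and varentropy rates are
$$
H(\mu)=\lim_n\frac1n\,\mathbb E\,\imath_n,\qquad
\sigma^2(\mu)=\lim_n\frac1n\operatorname{Var}\imath_n,
$$
where $\imath_n=-\log\mu[X_0\dots X_n]$. Paths use only transitions of positive probability. The \emph{value} of a path $a_0\dots a_n$ is $\big(n,-\sum_{i=1}^n\log P(a_{i-1},a_i)\big)$. The path is a cycle if $a_n=a_0$.

\begin{definition}
The information group $\Lambda(\mu)$ is the closed subgroup of $\Z\times\R$ generated by the values of the cycles. Two such groups $\Lambda,\Lambda'$ are commensurable if $d\Lambda\subset\Lambda'$ and $d\Lambda'\subset\Lambda$ for some integer $d\ge1$.
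\end{definition}

By aperiodicity $\Lambda(\mu)$ projects onto $\Z$. Hence
$$\Lambda(\mu)=\{(n,t):t\in n\alpha+G\}$$
for a real $\alpha$ and a closed subgroup $G$ of $\R$. Either $G=\R$, and the source is called \emph{non-lattice}, or $G=h\Z$ with $h>0$, or $G=\{0\}$.

\begin{lemma}\label{LemNormal}
There are numbers $r(a)>0$ and $\varphi(a,a')\in\alpha+G$ such that $P(a,a')=e^{-\varphi(a,a')}r(a')/r(a)$ whenever $P(a,a')>0$.
\end{lemma}
\begin{proof}
Choose a path from a fixed letter to each $a$, with value $(n_a,t_a)$. Extend the path to $a$ by the transition $aa'$. Closing this path and the chosen path to $a'$ by the same return path gives
$$(n_a+1-n_{a'},\ t_a-\log P(a,a')-t_{a'})\in\Lambda(\mu).$$
Take $r(a)=\exp(n_a\alpha-t_a)$.
\end{proof}

Let $S_\ell=\sum_{i=1}^\ell\varphi(X_{i-1},X_i)$, which differs from $\imath_\ell$ by a bounded amount. Let $\mathbb P_a$ be the law of the chain started at $a$. If $G=\{0\}$, then $S_\ell=\ell H$ and $\sigma=0$. Otherwise the classical Berry--Esseen and local limit theorems for finite chains apply (see \cite{GH,HH,AD}). They are used in the following form, where $\mathfrak n$ is the standard normal density.

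\begin{lemma}\label{LemLimit}
If $G\ne\{0\}$, then $\sigma>0$ and, uniformly in $z\in\R$ and in the letters $a,a'$,
\begin{equation}\label{EqBE}
\mathbb P_a(S_\ell\le\ell H+z\sigma\sqrt\ell)=\int_{-\infty}^z\mathfrak n+O(\ell^{-1/2}).
\end{equation}
Moreover, for fixed $\delta>0$ and $I=[z,z+\delta)$, with the same uniformity,
\begin{equation}\label{EqLLT}
\sigma\sqrt\ell\;\mathbb P_a(S_\ell\in I,\ X_\ell=a')
=\pi(a')\,m_\ell(I)\,\mathfrak n\Big(\frac{z-\ell H}{\sigma\sqrt\ell}\Big)+o(1).
\end{equation}
Here $m_\ell$ is Lebesgue measure if $G=\R$, and $h$ times counting measure on $\ell\alpha+G$ if $G=h\Z$.
\end{lemma}

The aperiodicity hypothesis of the local theorem holds by the definition of $G$. Indeed, if $e^{\mathrm it\varphi}$ is a constant times a coboundary, multiplying along cycles gives $e^{\mathrm its}=1$ for all $s\in G$.

\section{Classification of sources}\label{SecClass}

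From now on $\mu$ and $\eta$ are mixing Markov sources on disjoint finite alphabets $A$ and $B$. The symbols $P,\pi,r,\varphi$ serve for both.

\begin{theorem}\label{ThmAMS}
For mixing Markov sources $\mu$ and $\eta$, the following are equivalent.
\begin{enumerate}
\item Some code is lossless and AMS with respect to $\mu$, and its output has stationary mean $\eta$.
\item There is an AMS isomorphism from $\mu$ to $\eta$.
\item $H(\mu)=H(\eta)$, $\sigma^2(\mu)=\sigma^2(\eta)$, and $\Lambda(\mu)$, $\Lambda(\eta)$ are commensurable.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{ThmTail}
For mixing Markov sources $\mu$ and $\eta$, a tail-preserving isomorphism from $\hat\mu$ to $\hat\eta$ exists if and only if $H(\mu)=H(\eta)$, $\sigma^2(\mu)=\sigma^2(\eta)$ and $\Lambda(\mu)=\Lambda(\eta)$.
\end{theorem}

\begin{corollary}\label{CorNonLattice}
Between two non-lattice mixing Markov sources, each of these two kinds of isomorphism exists if and only if the entropy rates agree and the varentropy rates agree.
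\end{corollary}

\noindent{\bf Remark.} In \cite{Simon}, an AMS channel must have an AMS hookup with \emph{every} AMS source. Theorem \ref{ThmAMS} is unchanged under this requirement. Let $\Omega$ be the invariant set of $\mu$-generic sequences, let $\Omega_0=\Omega\cap\operatorname{supp}\mu$, and redefine $f$ to be a fixed constant sequence off $\Omega_0$. Let $\rho$ be AMS. The restriction of $\overline\rho$ to $\Omega$ is a multiple of $\mu$. A $\mu$-null Borel set $F\subset\Omega_0$ lies in the invariant $\mu$-null set $\bigcup_{m,n}T^{-m}T^nF\subset\Omega$, and so is $\rho$-null. Thus $\rho\ll\mu$ on $\Omega_0$. The hookup with $\rho$ is then dominated by the average of the hookup with $\mu$ and the hookup of $\rho$ with the constant code. It is AMS by Lemma \ref{LemAMS}.

\section{Discrete joinings}\label{SecJoinings}

\begin{definition}
A joining of $\mu$ and $\eta$ is a stationary probability on $A^\N\times B^\N$ with these marginals. It is discrete if it is carried by a Borel set whose horizontal and vertical sections are all countable.
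\end{definition}

Equivalently, the conditional laws of $y$ given $x$ and of $x$ given $y$ are almost surely purely atomic.

\begin{proposition}\label{PropJoining}
Each of statements 1 and 2 of Theorem \ref{ThmAMS} is equivalent to the existence of a discrete joining of $\mu$ and $\eta$.
\end{proposition}

A \emph{prefix change} replaces one given initial path by another, of any length, with the same last letter. It preserves null sets in both directions. The proof uses the next lemma, which is established in \ref{SecAppendix}.

\begin{lemma}\label{LemEmbed}
If $\mu(E)>0$, there is an a.e.\ defined injection of $A^\N$ into $E$ which is a prefix change on each set of a countable Borel partition.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{PropJoining}]
Statement 2 implies statement 1, because a probability dominated by the ergodic source $\eta$ has stationary mean $\eta$.

Assume statement 1. The stationary mean $\lambda$ of the hookup is a joining of $\mu$ and $\eta$. Let $\Gamma$ be the graph of $f$ over a full Borel set on which $f$ is injective. Since $T$ is finite-to-one, $\bigcup_{m,n}T^{-m}T^n\Gamma$ is a Borel set with countable sections. It is invariant and carries the hookup, so it carries $\lambda$.

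Now let $\lambda$ be a discrete joining. By the Lusin--Novikov theorem, it is carried by countably many graphs of partial Borel injections. Choose one of positive measure. The marginals of $\lambda$ restricted to this graph have densities with respect to $\mu$ and $\eta$; keep the part where both densities are positive. This gives a bijection $f_0:E\to E'$ between sets of positive measure which preserves null sets in both directions. Its hookup with $\mu|_E$ is dominated by $\lambda$.

Let $j:A^\N\to E$ and $j':B^\N\to E'$ be given by Lemma \ref{LemEmbed}. Apply the Schr\"oder--Bernstein construction to $f_0j$ and $f_0^{-1}j'$. The result is a bijection $f$, modulo null sets, with $\mu f^{-1}$ equivalent to $\eta$. Its graph consists of countably many pieces, each obtained from a piece of the graph of $f_0$ by a prefix change in one coordinate.

After enough shifts, a pair obtained from $(x,y)$ by such a change becomes $(T^mx,T^ny)$ for some $m,n$. The law $\lambda_{m,n}$ of this pair under $\lambda$ is stationary. An invariant event which is null for every $\lambda_{m,n}$ is therefore null for the hookup of $f$. Lemma \ref{LemAMS}, applied to a strictly positive mixture of the $\lambda_{m,n}$, shows that $f$ is AMS.
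\end{proof}

\begin{proposition}\label{PropTail}
An isomorphism $\Phi$ from $\hat\mu$ to $\hat\eta$ is tail-preserving if and only if the law of $(x_{\ge0},(\Phi x)_{\ge0})$ is a discrete joining.
\end{proposition}
\begin{proof}
Put $y=\Phi x$. If $\Phi$ is tail-preserving, then given $x_{\ge0}$ the sequence $y_{\ge0}$ lies almost surely in one class of $\sim$, and this class is countable. The same holds with $x$ and $y$ exchanged.

Conversely, assume the joining is discrete. Let $\kappa_n$ be the conditional probability, given $x_{\ge0}$, of the observed value of $y_{\ge n}$. It is nondecreasing in $n$. It has the same law as the conditional probability of the observed $y_{\ge0}$ given $x_{\ge-n}$. The latter tends to $1$ by martingale convergence, since $y_{\ge0}$ is a function of $x$ and ranges over a countable list determined by $x_{\ge0}$. So $\kappa_n\to1$ almost surely.

Two atoms for which $\kappa_n>1/2$ agree from time $n$ on. Hence, for almost every $x_{\ge0}$, all atoms of the conditional law of $y_{\ge0}$ lie in one class of $\sim$. Consider the full set of $x$ such that, for every $n$, this holds for $x_{\ge n}$ and $y_{\ge n}$ is one of the atoms. On this set $x\sim x'$ implies $\Phi x\sim\Phi x'$. The same argument applies to $\Phi^{-1}$.
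\end{proof}

\section{Necessity of the conditions}\label{SecNecessity}

\begin{proposition}\label{PropNecessity}
If $\mu$ and $\eta$ have a discrete joining, statement 3 of Theorem \ref{ThmAMS} holds. If the joining comes from an isomorphism of $\hat\mu$ and $\hat\eta$, then $\Lambda(\mu)=\Lambda(\eta)$.
\end{proposition}
\begin{proof}
Almost every ergodic component of a discrete joining is a discrete joining, so let $\lambda$ be an ergodic one. The functions $\kappa(x,y)=\lambda(\{y\}\mid x)$ and $\kappa'(x,y)=\lambda(\{x\}\mid y)$ are positive a.e. Given $Tx$, the observed values of $(x,y)$ and of $Ty$ have probabilities $\mu(x_0\mid Tx)\kappa$ and $\kappa\circ T$. So the conditional probability of $(x_0,y_0)$ given $(Tx,Ty)$ equals
\begin{equation}\label{EqJacobian}
\mu(x_0\mid Tx)\frac{\kappa}{\kappa\circ T}=\eta(y_0\mid Ty)\frac{\kappa'}{\kappa'\circ T},
\end{equation}
the second expression following by symmetry. Since $\mu(x_0\mid Tx)=\pi(x_0)P(x_0,x_1)/\pi(x_1)$, there is a finite measurable function $g$ with
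\begin{equation}\label{EqCocycle}
\varphi(y_0,y_1)-\varphi(x_0,x_1)=g\circ T-g .
\end{equation}
Thus $S_n(y)-S_n(x)$ is tight. The law of large numbers gives equal entropies, and the central limit theorem gives equal varentropies.

Pass to the two-sided extension of $\lambda$. Let $c_n$ be the conditional probability of the observed $x_{\ge n}$ given the whole of $y$. Then $c_n=c_0\circ T^n$ is positive and nondecreasing in $n$, so by ergodicity it is a constant. Letting $n\to-\infty$ shows that the law of $x$ given $y$ is uniform on a finite set $D_y$ of constant size $d$, with $D_{Ty}=TD_y$. For an isomorphism, $d=1$.

Let $\chi$ be a continuous character of $\Z\times\R$ which is trivial on $\Lambda(\mu)$, and put $\zeta(y)=\prod_{x\in D_y}\chi(0,g(x,y))$. By (\ref{EqCocycle}),
$$\zeta(Ty)=\zeta(y)\,\chi(1,\varphi(y_0,y_1))^d .$$
For $n\ge0$, the function $\zeta$ is therefore $\zeta\circ T^n$ times a unimodular function of $y_{\ge0}$. The $L^1$ distance from $\zeta\circ T^n$ to the functions of $y_{\ge0}$ tends to zero, so $\zeta$ is a function of $y_{\ge0}$. In the same way it is a function of $y_{\le0}$. By the Markov property it depends only on $y_0$.

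Multiplying along cycles shows that $\chi^d$ is trivial on $\Lambda(\eta)$. As $\Lambda(\mu)$ is closed, duality gives $d\Lambda(\eta)\subset\Lambda(\mu)$. Exchanging the sources completes the proof.
\end{proof}

\section{Clusters and their splittings}\label{SecClusters}

In this section and the next, the two sources have the same $H>0$, the same $\sigma^2$ and the same $\Lambda$. Constants in $O(\cdot)$ depend only on the sources. The construction runs forward in time and controls \emph{pasts}. Time is reversed in Section \ref{SecSufficiency}.

A \emph{word at time $t$} is a path $u=u_0\dots u_t$ of one of the chains. It may carry a tag, which its extensions inherit; words with different tags are distinct. Put
$$S(u)=\sum_{i=1}^t\varphi(u_{i-1},u_i)\in t\alpha+G,\qquad w(u)=e^{-S(u)}r(u_t).$$
Then $w(ua)=w(u)P(u_t,a)$. So the weight $w$ of a word is shared among its extensions according to the law of the chain.

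\begin{definition}
A cluster at time $t$ is a pair $K=(U,V)$ of nonempty finite sets of $A$-words and $B$-words at time $t$. Its mass is $|K|=\min(w(U),w(V))$ and its width is the diameter of $S(U\cup V)$. A cluster $(U',V')$ descends from $K$ if the words of $U'$ and $V'$ extend words of $U$ and $V$ respectively.

A splitting of $K$ of length $\ell$ is a family of clusters $K_i=(U_i,V_i)$ at time $t+\ell$, descending from $K$, with the $U_i$ pairwise disjoint and the $V_i$ pairwise disjoint. Its loss and its imbalance are
$$1-\frac1{|K|}\sum_i|K_i|\qquad\text{and}\qquad\frac1{|K|}\sum_i|w(U_i)-w(V_i)|.$$
\end{definition}

The members of a splitting which descend from a given cluster $K'$ have total mass at most $|K'|$. Splittings are composed by splitting each member again. Bounds on losses then add, while a bound on the imbalances in the last step is a bound for the composition.

A \emph{$c$-cell} is an interval $[ic,(i+1)c)$ with $i\in\Z$. A cluster lies in a cell if $S(U\cup V)$ does.

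\begin{lemma}\label{LemCells}
Let $\ell$ be large enough, let $c\ge\ell^{1/8}$, and let $K$ have width at most $\ell^{1/3}$. Consider splittings of $K$ of length $\ell$ whose members each lie in a $c$-cell.
\begin{enumerate}
\item[(a)] There is one with loss at most $\ell^{-1/20}$ and imbalance at most $1/\ell$.
\item[(b)] Any one with imbalance $\beta$ can be enlarged, by adding members, to one with loss at most $\ell^{-1/20}+\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a cell $I$, let $W_I$ and $W'_I$ be the total weights of the $\ell$-step extensions of $U$ and of $V$ with $S\in I$. The first step is to show that
\begin{equation}\label{EqOverlap}
\sum_I\min(W_I,W_I')\ge(1-\ell^{-1/20})|K|.
\end{equation}
If $G=\{0\}$, only one cell occurs and this is clear. Otherwise fix $z\in S(U\cup V)$. The vector $(W_I/w(U))_I$ is a mixture of the cell distributions of the variables $S(u)+S_\ell$, $u\in U$. Compare each of them with the normal law of mean $S(u)+\ell H$ and variance $\sigma^2\ell$. There are $O(\ell^{7/16})$ cells within $\ell^{9/16}$ of this mean, and (\ref{EqBE}) gives an error $O(\ell^{-1/2})$ on each. The other cells have total probability $O(\ell^{-1/8})$ by Chebyshev's inequality. Moving the mean to $z+\ell H$ changes the normal law by $O(\ell^{-1/6})$ in total variation.

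The same normal law serves for $V$, because the two sources share $H$ and $\sigma^2$. Hence $\sum_I|W_I/w(U)-W'_I/w(V)|=O(\ell^{-1/16})$, which gives (\ref{EqOverlap}).

(a) In each cell which receives words of both kinds, form the cluster of all these words. Delete words from its heavier side for as long as that side stays at least as heavy as the other. The mass is unchanged, and the two weights now differ by less than the weight of one word. Each word of $K$ has weight $O(e^{\ell^{1/3}}|K|)$. Since the chains are mixing and $H>0$, every $\ell$-step path has conditional probability $O(e^{-c_0\ell})$ for some $c_0>0$. Only $O(\ell)$ cells occur. So the imbalance is $O(\ell e^{\ell^{1/3}-c_0\ell})$, which is at most $1/\ell$.

(b) In each cell, add the cluster of all unused words if both of its sides are nonempty. Let the old members in $I$ have total mass $M_I$ and contribute $\beta_I$ to the imbalance. They use weight at most $M_I+\beta_I|K|$ on each side. The added mass is thus at least $\min(W_I,W_I')-M_I-\beta_I|K|$. Now sum over $I$ and use (\ref{EqOverlap}).
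\end{proof}

Repeating a splitting with a fixed positive loss would eventually lose all the mass. The next proposition recovers the lost words at successively larger scales. The total loss tends to zero, yet each single use of the given splitting remains in force for most of the mass.

\begin{proposition}\label{PropRepair}
Let $n$ be large enough. Let $\mathcal L$ be a rule which assigns to every cluster of width at most $n^{1/4}$ a splitting of length $n$ and loss at most $\delta$, with members of width at most $n^{1/4}$. Put
$$n_0=n,\qquad \ell_k=\lceil n_k^{9/10}\rceil,\qquad n_{k+1}=2n_k+2\ell_k .$$
For each $k$ there is a set of integers $J_k$ such that the intervals $[j,j+n)$, $j\in J_k$, are disjoint and fill a fraction $1-O(n^{-1/10})$ of $[0,n_k)$. Moreover, every cluster $K$ of width at most $n_k^{1/4}$ has a splitting $\mathcal S_k$ of length $n_k$ with the following properties.
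\begin{enumerate}
\item[(a)] Its members have width at most $n_k^{1/4}$. If $k\ge1$, its loss is at most $2n_k^{-1/20}$.
\item[(b)] For each $j\in J_k$ there is a splitting $\mathcal P_j$ of $K$, of length $j$, such that the members of $\mathcal S_k$ which descend from a member of ``$\mathcal P_j$ followed by $\mathcal L$'' have total mass at least $\big(1-2\delta-O(n^{-1/25})\big)|K|$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\mathcal S_0=\mathcal L$, $J_0=\{0\}$ and $\mathcal P_0=\{K\}$. To define $\mathcal S_{k+1}$, compose four splittings:
\begin{itemize}
\item that of Lemma \ref{LemCells}(a), with length $\ell_k$ and $c=n_k^{1/4}$;
\item $\mathcal S_k$;
\item $\mathcal S_k$ again;
\item that of Lemma \ref{LemCells}(a), with length $\ell_k$ and $c=n_{k+1}^{1/4}$.
\end{itemize}
The hypotheses hold because $n_{k+1}^{1/4}\le\ell_k^{1/3}$ for large $n$. The composition has imbalance at most $1/\ell_k$. Enlarge it by Lemma \ref{LemCells}(b), applied to $K$ with length $n_{k+1}$ and $c=n_{k+1}^{1/4}$. The result is $\mathcal S_{k+1}$. Its loss is at most $n_{k+1}^{-1/20}+1/\ell_k$, which proves (a).

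Let $J_{k+1}=(\ell_k+J_k)\cup(\ell_k+n_k+J_k)$. The fraction filled at level $k$ is
$$2^kn/n_k=\prod_{i<k}(1+\ell_i/n_i)^{-1}=1-O(n^{-1/10}).$$
An element $j$ of $J_{k+1}$ comes from an element $j'$ of $J_k$ and one of the two uses of $\mathcal S_k$. Define $\mathcal P_j$ as the composition of the steps before that use, followed by the level $k$ splittings $\mathcal P_{j'}$.

Let $\delta_0=\delta$ and $\delta_k=2n_k^{-1/20}$ for $k\ge1$. Let $\beta_k$ be the supremum of the relative mass missing in (b) at level $k$. Enlargement removes no member, so
$$\beta_0\le\delta,\qquad\beta_{k+1}\le\beta_k+\delta_k+2\ell_k^{-1/20}.$$
Since $n_k\ge2^kn$, summation gives $\beta_k\le2\delta+O(n^{-1/25})$.
\end{proof}

\section{Block codes}\label{SecBlock}

\subsection{Standard clusters}

To use the same table many times, clusters must be brought to finitely many standard shapes. The shape should be recognizable from either side alone.

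For each $\eps\in(0,1)$ the following choices are made once and for all. Put $\delta=\eps/10$. Choose $Z$ so large that the integers $M_a=\lceil Z/r(a)\rceil$ satisfy
$$Z\le M_ar(a)\le e^\delta Z\qquad(a\in A\cup B).$$
For an integer $L$, sort the $A$-paths $z_0\dots z_L$ into classes according to their end letters and transition counts. The paths in a class have the same $S$ and the same conditional probability. In a class of $q$ paths ending in $a$, select disjoint lists of $M_a$ paths, with $\lfloor q\pi(b)/M_a\rfloor$ lists bearing the \emph{label} $b$, for each $b\in B$. Treat the $B$-paths in the same way, with labels in $A$.

There are polynomially many classes in $L$. Each leaves a bounded number of paths unlisted, and path probabilities are exponentially small. So $L$ can be fixed such that the unlisted paths have probability at most $\delta$ from every initial letter.

A \emph{packet} is the set of words obtained by continuing one word by all the paths of one list. It inherits the label and the numbering of that list. Packets at a given time $t$ are disjoint, and the words of a packet agree up to time $t-L$. The last $L+1$ letters of a word in a packet determine its label and its number.

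A cluster $(U,V)$ is \emph{standard of type $(a,b)$} if $U$ is a packet with last letter $a$ and label $b$, and $V$ is a packet with last letter $b$ and label $a$.

\begin{lemma}\label{LemStandard}
For fixed $\eps$ and all large $\ell$, every cluster of width at most $\ell^{1/3}$ has a splitting of length $\ell$ and loss at most $\eps/2$ into standard clusters of width at most $\eps$.
\end{lemma}
\begin{proof}
Let $K=(U,V)$ be at time $t$, and fix $z\in S(U\cup V)$. For a $\delta$-cell $I$, let $w(U)\xi(I,a,b)$ be the total weight of the packets at time $t+\ell$ which extend words of $U$ and have $S\in I$, last letter $a$ and label $b$. Define $\xi'(I,a,b)$ likewise from $V$, with last letter $b$ and label $a$.

If $G=\{0\}$, let $\psi$ be the unit mass at the only cell which occurs. Otherwise fix a large $R$. For cells within $R\sqrt\ell$ of $z+\ell H$, put
$$\psi(I)=\frac{m_{t+\ell}(I)}{\sigma\sqrt\ell}\,\mathfrak n\Big(\frac{\inf I-z-\ell H}{\sigma\sqrt\ell}\Big),$$
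and put $\psi(I)=0$ for the other cells. Every word $u$ of $K$ satisfies $|S(u)-z|=o(\sqrt\ell)$. It also satisfies $m_\ell(I-S(u))=m_{t+\ell}(I)$, because the coset $t\alpha+G$ is common to both sources.

Apply (\ref{EqLLT}) to these $O(R\sqrt\ell/\delta)$ cells and Chebyshev's inequality to the others; when $G=\{0\}$, use mixing instead. For large $R$ and then large $\ell$, the joint law of the cell and the last letter of an extension of $u$ is within $\delta$ of $\psi\otimes\pi$ in the $L^1$ norm. By the choice of the lists, $\xi$ and $\xi'$ are both within $2\delta$ of $\psi(I)\pi(a)\pi(b)$ in this norm, and both have total mass at least $1-\delta$. Hence $\sum\min(\xi,\xi')\ge1-3\delta$.

For each $(I,a,b)$, pair off as many $A$-packets and $B$-packets as possible. All their weights lie between $e^{-\delta}Ze^{-\inf I}$ and $e^{\delta}Ze^{-\inf I}$. The resulting standard clusters therefore have total mass at least
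$$e^{-2\delta}|K|\sum\min(\xi,\xi')\ge(1-5\delta)|K|,$$
and their widths are at most $\delta$.
\end{proof}

\subsection{Block codes and scores}

The \emph{root} $K_{ab}$ is the cluster at time $0$ made of $M_a$ copies of the word $a$, tagged $1,\dots,M_a$, and $M_b$ copies of $b$, tagged $1,\dots,M_b$. Each of its sides has weight at most $e^{\eps/10}|K_{ab}|$.

\begin{definition}
An $\eps$-block code $\Psi$ of length $N\ge L$ consists of a splitting $\Psi_{ab}$ of each root $K_{ab}$, of length $N$ and loss at most $\eps$, into standard clusters of width at most $\eps$.
\end{definition}

Such codes exist for all large $N$, by Lemma \ref{LemStandard}. A block code can be \emph{applied} to any standard cluster $K$ of type $(a,b)$: in $\Psi_{ab}$, replace each tagged initial letter by the word with that number on the same side of $K$. This multiplies all weights on each side by a constant. If $K$ has width $d$, the result is a splitting into standard clusters of width at most $d+\eps$. The relative mass of each member changes by a factor between $e^{-d}$ and $e^d$. In particular the loss is at most $d+\eps$.

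Two kinds of \emph{test} are applied to a pair of words $(x,y)$ at time $N$, at a position $0\le s<N$.
\begin{itemize}
\item A \emph{decoder} is a function $F:B^{2D+1}\to A$. The pair passes at $s$ if $D\le s\le N-D$ and $x_s=F(y_{s-D}\dots y_{s+D})$. Decoders $A^{2D+1}\to B$ are treated symmetrically.
\item An \emph{$M$-test} gives, for each root and each $s$, a relation $R_s$ between the extensions at time $s$ of the two sides of the root, in which every word has at most $M$ partners. The pair passes at $s$ if its prefixes at time $s$ are related.
\end{itemize}
A cluster $(U,V)$ passes at $s$ if every pair in $U\times V$ does. The \emph{score} of $\Psi$ in a test is
$$\min_{a,b}\ \sum_{K\in\Psi_{ab}}\frac{|K|}{|K_{ab}|}\cdot\frac{\#\{s:K\text{ passes at }s\}}{N}.$$
Write $\score_F(\Psi)$ for the score with a decoder $F$, and $\score_M(\Psi)$ for the best score in an $M$-test. Decoders will make the limiting joining an isomorphism. A single value of $M$ will make it discrete.

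\begin{proposition}\label{PropImprove}
Let $\gamma>0$. For every sufficiently small $\eps$ there is $N_0$ with the following property. For each $\eps$-block code $\Psi$ of length $N\ge N_0$ there is a decoder $F:B^{2D+1}\to A$ such that, for each $\eps'\in(0,\eps]$, there are arbitrarily long $\eps'$-block codes $\Psi'$ satisfying
\begin{enumerate}
\item[(a)] $\score_*(\Psi')\ge\score_*(\Psi)-\gamma$, where $*$ is any integer $M$ or any decoder, in either direction;
\item[(b)] $\score_F(\Psi')\ge1-\gamma$.
\end{enumerate}
The same holds with $A$ and $B$ exchanged.
\end{proposition}
\begin{proof}
Take a large integer $m$, any $\eps\le m^{-3}$, and $N$ large in terms of $m$ and $\eps$. In particular $L\le N/m$. It suffices to prove (a) and (b) with errors $O(1/m)$. Put $n=(m+4)N$ and choose a $B$-path $z$, the marker, with $0<\eta[z]\le1/(mn)$.

\emph{The rule $\mathcal L$.} Split a cluster at time $j$, of width at most $n^{1/4}\le N^{1/3}$, in four steps.
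\begin{enumerate}
\item Apply Lemma \ref{LemStandard} with length $N$. In each resulting cluster, the $B$-words agree up to time $j$. Let $\tau$ be the last time $\le j$ at which an occurrence of $z$ ends in them, or $0$ if there is none. Choose $\theta\in[0,N)$ with $j+\theta\equiv\tau\pmod N$.
\item Apply Lemma \ref{LemStandard} with length $N+\theta$.
\item Apply $\Psi$ successively $m$ times.
\item Apply Lemma \ref{LemCells}(a) with length $2N-\theta$ and $c=n^{1/4}$.
\end{enumerate}
The total length is $n$ whatever the value of $\theta$. The $i$-th application of $\Psi$ starts at the time
$$t_i=j+\theta+(i+1)N\equiv\tau\pmod N,$$
from clusters of width at most $i\eps$. The loss of $\mathcal L$ is thus $O(m^2\eps+N^{-1/20})=O(1/m)$.

\emph{The code $\Psi'$.} Apply the splitting $\mathcal S_k$ of Proposition \ref{PropRepair} to each root associated with $\eps'$. Follow it by Lemma \ref{LemStandard} for $\eps'$, with length $\ell_k$. For all large $k$ this gives an $\eps'$-block code $\Psi'$ of length $N'=n_k+\ell_k$.

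Fix a root and measure masses relative to it. For $j\in J_k$, call a member of $\Psi'$ \emph{$j$-regular} if it descends from a member of ``$\mathcal P_j$ followed by $\mathcal L$''. By Proposition \ref{PropRepair}(b) and $\eps'\le\eps$, the $j$-regular members have total mass $1-O(1/m)$.

Consider the triples $(j,i,o)$ with $j\in J_k$, $1\le i\le m$ and $0\le o<N$. There are $(1-O(1/m))N'$ of them. For a $j$-regular member, $\theta$ is determined, and the triple specifies the position $s=t_i+o\in[j,j+n)$. For a given member, different triples specify different positions.

\emph{Proof of (a).} Fix a test in which $\Psi$ has score $q$. A $j$-regular member descends from a copy of a member $K$ of $\Psi$, produced by the $i$-th application in step 3. Call $(j,i,o)$ \emph{good} for it if $K$ passes at $o$. For fixed $j$ and $i$, the clusters from which this application starts have total mass at most $1$. The copies of members which fail at $o$ therefore have total mass at most $e^{m\eps}(1-q)$, on average over $o$. The same bound holds for their descendants. So, on average over the triples, the $j$-regular members for which $(j,i,o)$ is good have mass at least $q-O(1/m)$.

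It remains to see that a good triple gives a pass at $s=t_i+o$. For a decoder this is immediate, since the window lies inside the copy of $K$.

For an $M$-test, define new relations $R'_s$ as follows. Let $s\in[j,j+n)$ with $j\in J_k$. Each cluster produced by step 1 from a member of $\mathcal P_j$ determines $\theta$, and hence at most one pair $(i,o)$ with $s=t_i+o$. Copy the relation $R_o$ of the appropriate type into every standard cluster, descending from it, at which the $i$-th application starts. Let $R'_s$ be the union of all these copies. For the remaining $s$, let $R'_s$ be empty.

A word at time $s$ extends a word of at most one of the step 1 clusters, and then of at most one of these standard clusters. So it has at most $M$ partners, and the relations $R_s'$ form an $M$-test with the same $M$. Good triples give passes by construction. This proves (a).

\emph{Proof of (b).} Choose $D$ larger than $n$ plus the length of $z$, and so large that $z$ occurs in $y_0\dots y_D$ with $\eta$-probability at least $1-1/m$. Define $F(y_{s-D}\dots y_{s+D})$ by the following procedure.

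Find the last time $\tau'\le s$ at which an occurrence of $z$ inside the window ends. Let $t\in(s-N,s]$ be congruent to $\tau'$ modulo $N$. From $y_{t-L}\dots y_t$ read a label $a$, a number, and the letter $b=y_t$. Find the member of $\Psi_{ab}$ whose $B$-side contains $y_t\dots y_{t+N}$, tagged with this number. Output the common letter at position $s-t$ of the words on its $A$-side. If any step is impossible, output a fixed letter. The function $F$ depends neither on $\eps'$ nor on $k$.

For $s\ge D$, let $E_s$ be the event that $z$ occurs within $[s-D,s]$ and that no occurrence ends in $(s-n,s]$. It fails with $\eta$-probability at most $2/m$, hence with probability $O(1/m)$ from any initial letter. For large $k$, the $B$-words of a member of $\Psi'$ agree up to time $n_k$. So, for $D\le s<n_k$, the members whose $B$-words violate $E_s$ have total mass $O(1/m)$.

Take a $j$-regular member and a position $s=t_i+o$ with $o\le N-L$ and $D\le s\le N'-D$, and suppose that $E_s$ holds. Since $s-n<j\le s$, the procedure finds $\tau'=\tau$, and so $t=t_i$. It then reads the correct type and number, and finds the member of $\Psi$ which was actually used. The words on the $A$-side of that member agree at position $o$, so the output is $x_s$.

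The excluded offsets $o$ form a fraction at most $1/m$. At most $2D$ positions are excluded at the ends, which is negligible for large $k$. Therefore $\score_F(\Psi')\ge1-O(1/m)$.
\end{proof}

\section{Sufficiency of the conditions}\label{SecSufficiency}

\begin{proposition}\label{PropLimit}
If $\mu$ and $\eta$ have the same $H$, $\sigma^2$ and $\Lambda$, there is an isomorphism $\Phi$ from $\hat\mu$ to $\hat\eta$ such that each of $x_{\le0}$ and $(\Phi x)_{\le0}$ has a purely atomic conditional law given the other.
\end{proposition}
\begin{proof}
If $H=0$, both alphabets have one letter. So assume $H>0$.

\emph{A sequence of block codes.} For $i\ge1$ let $\gamma_i=2^{-i-2}$. Choose a decreasing sequence $\eps_i\le\gamma_i$, with $\eps_i$ small enough for Proposition \ref{PropImprove} with $\gamma=\gamma_i$, in both directions. Start from a sufficiently long $\eps_1$-block code $\Psi_1$. Relating all words to one another shows that $\score_M(\Psi_1)\ge1-\eps_1$ for some finite $M$.

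Apply Proposition \ref{PropImprove} repeatedly, alternating the direction, and make each new code long enough for the next application. This gives $\eps_i$-block codes $\Psi_i$ of lengths $N_i\to\infty$, and decoders $F_i$ of alternating directions, such that
\begin{equation}\label{EqScores}
\score_M(\Psi_i)\ge\tfrac12,\qquad \score_{F_j}(\Psi_i)\ge1-2\gamma_j\quad(j<i).
\end{equation}

\emph{The isomorphism.} Fix a type $(a,b)$ and let $K_i$ be the root of this type for $\Psi_i$. Give each member $K=(U,V)$ of its splitting the mass $|K|/|K_i|$, spread uniformly over $U\times V$. This defines a measure on pairs of words, of total mass between $1-\eps_i$ and $1$. The words of a packet have equal weights. So, for every word $u$ on either side,
\begin{equation}\label{EqMarginal}
\text{the pairs extending $u$ have mass at most } w(u)/|K_i| .
\end{equation}
Choose $s$ uniformly in $[0,N_i)$, move position $s$ to the origin, forget the tags, and pad with fixed letters. Call the resulting measure on $A^\Z\times B^\Z$ $\lambda_i$.

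Along a subsequence, $\lambda_i$ converges weakly to a stationary probability $\lambda$. By (\ref{EqMarginal}), mixing and $\eps_i\to0$, the marginals of $\lambda$ are at most $\hat\mu$ and $\hat\eta$ on cylinders. So they equal $\hat\mu$ and $\hat\eta$. By (\ref{EqScores}), each $F_j$ is correct at the origin with $\lambda$-probability at least $1-2\gamma_j$. Hence $x_0$ is a function of $y$ and $y_0$ is a function of $x$, almost surely. By stationarity, $\lambda$ is carried by the graph of an isomorphism $\Phi$. In particular $\lambda$ is ergodic.

\emph{Domination.} Let $R_s$ be the relations of an optimal $M$-test for $\Psi_i$. Let $\lambda'_i\le\lambda_i$ be the part which comes from pairs passing at the chosen position $s$. Its mass is at least $1/2$. On pairs of pasts $(x_{\le0},y_{\le0})$, define
$$\rho_i=\frac1{N_i}\sum_{s<N_i}\ \sum_{(u,v)\in R_s}\frac{w(u)}{|K_i|}\,\delta_{(u,v)},$$
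where $u$ and $v$ are shifted and padded as before. Each $u$ has at most $M$ partners, so $\rho_i$ has total mass at most $2M$. Let $E$ be a cylinder in $(x_{\le0},y_{\le0})$ and $C$ a cylinder in $x_{\ge1}$. By (\ref{EqMarginal}),
$$\lambda_i'(E\cap C)\le\int_E\mathbb P_{x_0}(C)\,d\rho_i+o(1),$$
where the error accounts for positions $s$ close to $N_i$. Along a further subsequence, $\lambda'_i\to\lambda'$ and $\rho_i\to\rho$. The measure $\lambda'$ is nonzero, $\lambda'\le\lambda$, and $\rho$ is finite. The image of $\lambda'$ under $(x,y)\mapsto(x_{\le0},y_{\le0},x_{\ge1})$ is at most
\begin{equation}\label{EqDomination}
\rho(dx_{\le0},dy_{\le0})\ \mathbb P_{x_0}(dx_{\ge1}).
\end{equation}

\emph{Atoms.} Disintegrate $\rho$ over $x_{\le0}$. Let $W$ be the Borel set of pairs for which $y_{\le0}$ is an atom of $\rho(\,\cdot\mid x_{\le0})$. Its section over each $x_{\le0}$ is countable. Consider the event
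$$\{y_{\le0}=(\Phi x)_{\le0},\ (x_{\le0},y_{\le0})\notin W\}.$$
For fixed $x$ it allows at most one value of $y_{\le0}$, and that value is not an atom. By Fubini's theorem the event is null for (\ref{EqDomination}). Since $\lambda'$ is carried by the graph of $\Phi$, it is carried by $W$. Hence $\lambda(W)>0$.

By ergodicity, almost surely $(x_{\le-n},y_{\le-n})\in W$ for some $n\ge0$. So $y_{\le0}$ lies in a countable set determined by $x_{\le0}$. The same argument applies with the two sources exchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmTail}]
Necessity follows from Propositions \ref{PropTail} and \ref{PropNecessity}. The time reversal of a mixing Markov source is a mixing Markov source with the same $H$, the same $\sigma^2$ and the same cycle values. Apply Proposition \ref{PropLimit} to the two reversals, and reverse time again. The resulting isomorphism gives a discrete joining, so it is tail-preserving by Proposition \ref{PropTail}.
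\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmAMS}]
By Propositions \ref{PropJoining} and \ref{PropNecessity}, it remains to construct a discrete joining from statement 3. If $\Lambda(\mu)=\Lambda(\eta)$, Theorem \ref{ThmTail} and Proposition \ref{PropTail} provide one. This covers the cases $G=\R$ and $G=\{0\}$.

Otherwise both groups are lattices of rank two, and $\Lambda_0=\Lambda(\mu)\cap\Lambda(\eta)$ has finite index in each. Let $d\Z$ be its projection on $\Z$. Consider the chain on $A\times(\Lambda(\mu)/\Lambda_0)$ with transitions
$$(a,\omega)\to\big(a',\ \omega+(1,\varphi(a,a'))\big)\quad\text{of probability }P(a,a').$$
The values of the cycles of $P$ at any fixed letter form a semigroup which generates $\Lambda(\mu)$. This semigroup maps onto the finite quotient, so the new chain is irreducible. Its stationary law is $\pi$ times the uniform law.

The values of its cycles lie in $\Lambda_0$, and they generate $\Lambda_0$. Indeed, write an element of $\Lambda_0$ as the difference of the values of two cycles of $P$ at the same letter. Appending a suitable third cycle to both brings both values into $\Lambda_0$, and both then lift to cycles. So the new chain has period $d$. Its cyclic classes are given by the first coordinate of $\omega$ modulo $d$.

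Start the chain from its stationary law conditioned on one cyclic class, and cut it into blocks of $d$ states. This gives a mixing Markov source $\tilde\mu$ with entropy $dH$, varentropy $d\sigma^2$ and information group $\{(n,t):(dn,t)\in\Lambda_0\}$. Undoing the blocks and forgetting $\omega$ is a finite-to-one map on the support of $\tilde\mu$. It sends $\tilde\mu$ to $\mu$ and the shift to $T^d$.

Construct $\tilde\eta$ in the same way. It has the same three invariants as $\tilde\mu$, so the two have a discrete joining. The image of this joining is $T^d$-invariant, has marginals $\mu$ and $\eta$, and is carried by a Borel set with countable sections. The average of its first $d$ shifts is a discrete joining of $\mu$ and $\eta$.
\end{proof}

\section{Memoryless sources}\label{SecMemoryless}

For a memoryless source with positive probability vector $p$, the invariants $H$ and $\sigma^2$ are the mean and the variance of $-\log p(X_0)$. The group $\Lambda$ is the closed group generated by the pairs $(1,-\log p(a))$.

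The vectors $(\frac14,\frac14,\frac14,\frac14)$ and $(\frac12,\frac18,\frac18,\frac18,\frac18)$ of Meshalkin's example have equal entropies and different varentropies. They are therefore not AMS isomorphic.

The following pair comes from \cite{HP}. Let $p$ have the entries $2^{-1},2^{-4},2^{-6},2^{-8}$ with multiplicities $1,1,24,16$. Let $q$ have the entries $2^{-1},2^{-5},2^{-7}$ with multiplicities $1,8,32$. With binary logarithms, both have entropy $7/2$ and varentropy $27/4$. Their groups are $\Z^2$ and $\{(n,t)\in\Z^2:t\equiv n\bmod2\}$. These sources are AMS isomorphic, but they admit no tail-preserving isomorphism.

Isomorphism classes can be uncountable. Let $p$ have at least four entries, taking at least three distinct values. The gradients of $\sum q(a)$, $\sum q(a)\log q(a)$ and $\sum q(a)\log^2q(a)$ are independent at $p$. So a curve of probability vectors through $p$ has constant entropy and varentropy. A vector with $G=h\Z$ is proportional to $(e^{-hn_a})_a$ for a nonconstant integer vector $(n_a)$, and its entropy is strictly decreasing in $h$. Hence all but countably many points of the curve are non-lattice. By Corollary \ref{CorNonLattice}, these are pairwise isomorphic in both senses.

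The last proposition explains why an AMS isomorphism is only required to match null sets. It implies that any one source on the curve can be mapped exactly onto only countably many of the others.

\begin{proposition}
Let $\mu$ and $\eta$ be memoryless, with vectors $p$ and $q$. If an AMS isomorphism satisfies $\mu f^{-1}=\eta$, then the numbers $\log p(a)$ and the numbers $\log q(b)$ span the same vector space over $\mathbb Q$.
\end{proposition}
\begin{proof}
Let $\Delta$ be the countable group generated by all these numbers. As in Proposition \ref{PropJoining}, the stationary mean of the hookup is carried by countably many graphs of injections, obtained by composing $f$ with prefix changes. So is almost every ergodic component; fix one. Each of these injections multiplies measure by a constant in $e^{\Delta}$. On its graph the joining equals both $\kappa\,d\mu$ and $\kappa'\,d\eta$, in the notation of (\ref{EqJacobian}). Hence $g=\log(\kappa/\kappa')$ takes its values in $\Delta$, and (\ref{EqJacobian}) reads
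$$\log p(x_0)-\log q(y_0)=g\circ T-g.$$
Let $\theta:\R\to\R$ be $\mathbb Q$-linear and vanish on every $\log p(a)$. The function $\theta(g)$ is measurable because $\Delta$ is countable. So the partial sums of the independent, identically distributed variables $\theta(\log q(y_i))$ are tight. This forces $\theta(\log q(b))=0$ for every $b$. One inclusion follows, and the other is symmetric.
\end{proof}

\appendix
\section{Proof of Lemma \ref{LemEmbed}}\label{SecAppendix}

The case of a one-letter alphabet is trivial, so assume that $\mu$ has no atoms. Fix a letter $a$. For almost every $x\in E$, this letter occurs infinitely often, and the conditional probability of $E$ given $x_0\dots x_n$ tends to $1$. One can therefore choose paths $u_1,u_2,\dots$ ending in $a$, with disjoint cylinders, such that
$$\mu(E\mid[u_i])>1-2^{-i-1}.$$
At each step the cylinder is taken small enough to leave a part of $E$ of positive measure uncovered.

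For $z$ beginning with $a$ and $u$ ending in $a$, let $u*z$ be their concatenation with this letter shared. By the Markov property, the set
$$E_0=\{z\in[a]:u_i*z\in E\text{ for all }i\}$$
has measure at least $\pi(a)/2$. By ergodicity, almost every $x$ has a first $n\ge0$ with $T^nx\in E_0$. Number the paths $v$ ending in $a$ by distinct positive integers $i(v)$, and map
$$x\longmapsto u_{i(x_0\dots x_n)}*T^nx .$$
The image lies in $E$. It determines both $x_0\dots x_n$ and $T^nx$, because the cylinders $[u_i]$ are disjoint. So the map is injective. It is a prefix change on each set where $x_0\dots x_n$ is constant. \qed

\end{document}
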